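# Learning and Length Generalization in RNNs: Regular Languages from One Label per String

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) trained on short strings of a regular language often classify much longer strings correctly. Training guarantees for ReLU RNNs do not explain this, since they keep the network near its initialization and stop at the training length. We prove that a randomly initialized ReLU RNN with nonnegative, normalized weights learns every regular language when trained by projected SGD with a small penalty on its activations. It receives one possibly noisy label per string and never sees a state of the automaton. After $T$ steps on strings of length $O(\log T)$, it is correct on every string of length up to $T^{\Omega(1)}$. With a weighted $\ell_1$ penalty, rounding its weights makes it correct on strings of all lengths. Width and running time are polynomial in $|\Sigma|^k$, where strings of length $k$ suffice to reach and separate the states. This dependence is necessary, and for almost all automata it is polynomial in the number of states. The main step shows that a nearly stationary network of low error has merged the prefixes that the minimal automaton merges.

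## 1 Introduction

RNNs have been trained on symbolic sequences since their introduction [1], and trained RNNs often behave like finite automata [2]. The data reveal only whether each string is accepted. From this the network has to work out which states exist and how the letters act on them. When it succeeds, it can be correct far beyond the lengths it has seen. Van Rossem and Saxe [3] observed that this happens in two stages: the network memorizes a tree of prefixes, and then merges equivalent prefixes. Their explanation uses a heuristic model of the dynamics.

Rigorous guarantees for nonlinear RNNs come from linearizing around the initialization [4, 5, 6, 7], and they concern the training length. Proofs of extrapolation treat other settings. These include time-invariant linear systems [8], transformers that are shown every intermediate state [9], and transformers trained with outcome rewards on one graph traversal task [10]. For group composition, [11] constructs efficient RNNs and leaves open whether gradient descent finds them. Differentiable automata with stochastic transitions [12, 13, 14, 15] are closest to our model. For these, convergence to a local optimum is known [13], and exact recovery has been achieved in experiments [14, 15]. Purpose-built algorithms do learn automata from labels [16, 17], but say nothing about gradient descent.

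Panigrahi and Goyal [5] proved that SGD on a wide ReLU RNN learns smooth functions of a whole sequence of fixed length. They asked which regular languages their result covers efficiently. They also named two limitations: the width grows with the length, and nothing is proved about longer sequences. We take up the question behind all three. *Does gradient descent on an RNN find the automaton hidden behind a set of labels?* For networks with nonnegative, normalized weights, it does.

> For every regular language, projected SGD on a randomly initialized ReLU RNN, given only short strings and their labels, finds a network that is correct on all exponentially longer strings. For one choice of regularizer, the network with rounded weights is correct at every length. The width does not depend on the length, and training takes polynomial time for almost all automata.

The proof establishes the two stages seen in [3], which are also the stages of the Trakhtenbrot–Barzdin algorithm [16]. We view the recurrent weights as a control policy and use the policy gradient formula [20]. In fully observed control problems, a small gradient is known to imply near-optimality [21]. Here the state is hidden, and the network may confuse different states. The new work is to rule out such confusion and to show that the penalty forces equivalent prefixes together.

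## 2 Preliminaries

Let $\Sigma$ be an alphabet of $s\ge2$ letters, $\Sigma^*$ the set of strings, and $\varnothing$ the empty string. Basis vectors are written $e_i$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A matrix is *stochastic* if its columns are probability vectors. Such a matrix does not increase the $\ell_1$ norm. We write $\sigma$ for ReLU. Backpropagation uses $\sigma'(0)=1$, as in [5].

An automaton has a finite set of states, a start state $q_0$, transitions $(q,x)\mapsto qx$, and labels $f(q)$ in a finite set $\mathcal Y$. For a string $w$, put $q_w=q_0w$ and $f(w)=f(q_w)$. Regular languages are the case $\mathcal Y=\{0,1\}$. We always use the minimal automaton of $f$.

**Definition 2.1 (Radius).** The radius of $f$ is the least $k\ge1$ such that

- every state equals $q_u$ for some $u$ with $|u|\le k$, and
- any two distinct states $q,q'$ have $f(qv)\ne f(q'v)$ for some $v$ with $|v|\le k$.

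The radius is at most the number of states, and is typically logarithmic in it (Section 5).

## 3 Problem Formulation

Fix any $\gamma\in(0,1)$. A training string has geometrically distributed length and uniform letters, so its law is
$$p(w)=(1-\gamma)(\gamma/s)^{|w|}.$$
Each string comes with one label $y$, which may be noisy. Examples are independent.

### 3.1 RNNs

**Definition 3.1 (RNN).** There are $m=sM+1$ neurons, numbered $0,\dots,m-1$. Neuron $0$ is the start neuron. The others form groups $N_x$ of size $M$, one for each letter $x$. The hidden states are
$$h_\varnothing=e_0,\qquad h_{ux}=\sigma(Wh_u+Ae_x),$$
and the output on $w$ is $Bh_w\in\mathbb R^{\mathcal Y}$. The input weights are fixed: $A_{jx}=0$ if $j\in N_x$, and $A_{jx}=-2$ otherwise.

Let $W_x$ be $W$ with the rows outside $N_x$ set to zero. The trained parameters $\theta=(W,B)$ lie in
$$\mathcal K=\{(W,B):\ \text{row }0\text{ of }W\text{ is zero, and }B\text{ and all }W_x\text{ are stochastic}\}.$$
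This is a product of $(s+1)m$ simplices. At initialization, each column of each $W_x$ is $e_j$ for an independent uniform $j\in N_x$, and $B$ is any stochastic matrix.

Assigning neurons to letters goes back to Minsky's simulation of automata [18]. On $\mathcal K$ the entries of $Wh_u$ lie in $[0,1]$, so $h_{ux}=W_xh_u$. Hidden states and outputs are therefore probability vectors, and the network computes the same function as an input-output hidden Markov model [12]. For $v=v_1\cdots v_\ell$ put $W_v=W_{v_\ell}\cdots W_{v_1}$, so that $h_{uv}=W_vh_u$. Define
$$\mathrm{err}(w)=1-(Bh_w)_{f(w)},\qquad \mathcal L(\theta)=\sum_w p(w)\,\mathrm{err}(w).$$
If $\mathrm{err}(w)<1/2$, the largest output coordinate is the correct label.

### 3.2 Concept Class

The concept class $\mathcal C_k$ consists of all $f:\Sigma^*\to\mathcal Y$ of radius at most $k$. Every regular language lies in some $\mathcal C_k$. The learner needs only an upper bound on the radius.

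### 3.3 Objective Function and the Learning Algorithm

The loss $G(o,y)$ is convex and twice continuously differentiable in the output $o$, with $\|\nabla G\|_1\le1$ and $\xi^\top\nabla^2G\,\xi\le\|\xi\|_\infty^2$. Put
$$G_w(o)=\mathbb E\,[\,G(o,y)-G(e_{f(w)},y)\mid w\,].$$

**Assumption 1 (Margin).** There is $\omega\in(0,1]$ such that $\partial_yG_w(o)-\partial_{f(w)}G_w(o)\ge\omega$ for all $w$, all $y\ne f(w)$ and all probability vectors $o$.

With clean labels, half the softmax cross-entropy satisfies this with $\omega=1/8$. The loss $1-o_y$ satisfies it under any input-dependent noise for which $\Pr[f(w)\mid w]\ge\Pr[y\mid w]+\omega$ for all $y\neq f(w)$.

The objective on one example is $G(Bh_w,y)+\mu\,\Omega(h_w)$, where $\Omega$ is either of
$$\Omega_2(h)=\|h\|^2,\qquad \Omega_1(h)=\sum_i\frac im\,h_i.$$
The first is standard activation regularization [19]. The second is a weighted $\ell_1$ penalty.

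At step $t$ we backpropagate on one fresh example to get the gradient $g_t=(g_t^W,g_t^B)$, and set
$$W^{(t+1)}=\Pi\big(W^{(t)}-\eta m^{-4}g_t^W\big),\qquad B^{(t+1)}=\Pi\big(B^{(t)}-\eta\, g_t^B\big).$$
Here $\Pi$ is Euclidean projection onto the corresponding factor of $\mathcal K$. Both matrices are trained throughout, with constant step sizes. Write $\theta_t=(W^{(t)},B^{(t)})$.

### 3.4 RNNs learn the concept class

Put
$$\kappa=\frac{(s/\gamma)^{k+2}}{(1-\gamma)\,\omega},\qquad \alpha=1+\frac{\log s}{\log(1/\gamma)}.$$

**Theorem 3.2 (Main).** *There is an absolute constant $C$ with the following property. Let $f\in\mathcal C_k$, let Assumption 1 hold, and let $\delta\in(0,1)$. Take either penalty, and*
$$\mu=\delta\kappa^{-15},\qquad m\ge(\kappa/\delta)^{C\alpha},\qquad T\ge m^C,\qquad \eta=m^{-2}T^{-2/3}.$$
*Run $T$ steps and choose $t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\delta$, the following hold.*

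**(a)** *Every training string is shorter than $\log(4T/\delta)/\log(1/\gamma)$.*

**(b)** *The network $\theta_t$ satisfies $\mathrm{err}(w)\le(|w|+1)\,T^{-1/25}$ for every $w\in\Sigma^*$.*

**(c)** *Suppose $\Omega=\Omega_1$, and round each entry of $\theta_t$ to the nearest integer. The resulting RNN outputs exactly $e_{f(w)}$ on every $w\in\Sigma^*$. Besides the start neuron, it uses exactly one neuron for each pair $(q,x)$ such that an $x$-transition of the minimal automaton enters $q$.*

By (a) and (b), the unrounded network is correct on all strings up to a length exponential in that of the longest training string. For $\gamma=1/s$ we have $\alpha=2$, so width and time $\mathrm{poly}(s^k,1/\omega,1/\delta)$ suffice. The same holds for any fixed $\gamma$ and $s$, with a degree depending on them.

## 4 Proof Sketch

Up to an additive constant, the expected objective is
$$J(\theta)=\sum_wp(w)\big[G_w(Bh_w)+\mu\Omega(h_w)\big].$$
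We measure stationarity by
$$\mathrm{gap}(\theta)=\max_{\theta'\in\mathcal K}\langle\nabla J(\theta),\theta-\theta'\rangle.$$
The proof has four steps, all carried out in the appendix.

1. *Memorization.* The random network sends distinct short strings to distinct neurons. The readout fits them before $W$ moves appreciably.
2. *Optimization.* SGD then keeps $J$ small and reaches points of small gap. There is no restriction on how far $W$ moves.
3. *No confusion.* At such a point, inequivalent prefixes use almost disjoint sets of neurons.
4. *Merging.* Equivalent prefixes with the same last letter have almost the same hidden state.

### 4.1 Stationary points of low error are automata

Steps 3 and 4 give the following theorem. It holds at every width and does not refer to the optimizer.

**Theorem 4.1.** *Let $f\in\mathcal C_k$, let Assumption 1 hold, and let $0<\mu\le\kappa^{-12}$. Suppose $\theta\in\mathcal K$ has $\mathcal L(\theta)\le\kappa^{-13}$. Put $\varepsilon=\mathrm{gap}(\theta)$ and $\nu=\kappa^8(m/\mu)^{1/2}\varepsilon^{1/4}$. Then:*

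**(i)** $\mathcal L(\theta)\le\kappa^{12}\varepsilon$.

**(ii)** *There are probability vectors $z_{q,x}$ such that $\|h_{ux}-z_{q_{ux},x}\|_1\le(2|u|+1)\nu$ for all $u$ and $x$. Moreover, $\mathrm{err}(w)\le(|w|+1)\nu$ for all $w$.*

**(iii)** *If $\Omega=\Omega_1$ and $\nu<1/4$, then conclusion (c) of Theorem 3.2 holds for $\theta$.*

For (i), think of a hidden state as the law of a walker on the neurons. Low error means that each state of the automaton has a neuron that predicts its future well. A neuron that mostly serves one state cannot send much weight to a bad successor, because redirecting that weight would be a descent direction. Confusion must therefore arise from neurons that serve several states. We show that these create at most half of the confusion needed to sustain them.

For (ii), the future cost of a hidden state is a convex function. Because the data are memoryless, this function depends on the prefix essentially only through its automaton state. Stationarity makes each hidden state a near-minimizer, and the penalty leaves only one choice.

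The penalty is needed for (ii). When $\mu=0$, the gap is at most $\sum_w(|w|+1)p(w)\mathrm{err}(w)$. This is exponentially small in $K$ for a network that is exact up to length $K$ and wrong afterwards.

### 4.2 The rest of the proof

Steps 1 and 2 use a regret bound [22] and the Moreau envelope [23]. Step 1 parallels the observation in [5] that a random RNN retains its input.

**Theorem 4.2.** *In the setting of Theorem 3.2, with probability at least $1-\delta/2$,*
$$\mathcal L(\theta_t)\le\kappa^{-13}\qquad\text{and}\qquad \mathrm{gap}(\theta_t)\le m^9T^{-1/6}.$$

*Proof of Theorem 3.2.* We have $\Pr[|w|\ge\ell]\le\gamma^\ell$, so (a) fails with probability at most $\delta/4$. On the event of Theorem 4.2, for $C$ large enough,
$$\nu\le m^3T^{-1/24}\le T^{-1/25}<1/4.$$
Theorem 4.1 now gives (b) and (c). ∎

## 5 On concept classes

PARITY has radius 1. So does the word problem of any finite group, in which the letters are the group elements and the label says only whether the product is the identity. These languages are learned in time polynomial in the order of the group, at all lengths.

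By comparison, [5] represents PARITY at length $L$ by a cosine. Once its weight vector is normalized, the frequency is of order $\sqrt L$, and the complexity measure used there grows exponentially with the frequency.

Small radius is the typical case.

**Proposition 5.1 (Almost all automata).** *Fix $s$. Choose the transitions of an $n$-state automaton independently and uniformly, and label its states by independent fair bits. With probability $1-o(1)$ its radius is $O(\log n)$. For fixed $\gamma,\omega,\delta$, Theorem 3.2 then applies with width and time $\mathrm{poly}(n)$.*

Every automaton has radius 1 over a suitable vocabulary. Take one access string for each of its $n$ states. Also take at most $n-1$ separating strings, each chosen to split a class that the earlier ones leave together. Add these strings to $\Sigma$ as new tokens. Training on token sequences takes time $\mathrm{poly}(n,s)$, and the result is in particular correct on strings of the original letters.

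Over a given alphabet, the dependence on $s^k$ cannot be removed, and linearized networks cannot match our bounds.

**Proposition 5.2 (Lower bounds).**

**(a)** *Under any fixed distribution of strings, a learner that identifies every language in $\mathcal C_k$ with probability at least $1/2$ needs at least $s^k/2-1$ examples.*

**(b)** *There are $2^{s-1}$ functions in $\mathcal C_1$ with labels $\pm1$, and a distribution on strings of length $s-1$, with the following property. For every linear space of functions of dimension $d$, the least mean squared error, averaged over these targets, is at least $1-d/2^{s-1}$.*

The pseudo-network of [5] is linear in its parameters. By (b) it needs $2^{\Omega(s)}$ parameters on this family, whereas Theorem 3.2 needs $\mathrm{poly}(s)$.

## 6 Limitations and Conclusions

We have shown that gradient descent on a recurrent network can discover the hidden states of an arbitrary regular language from labels alone, and that this yields length generalization. We know of no earlier proof of this for any recurrent architecture.

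The result has four main limitations.

1. The weights are nonnegative and normalized, the initialization is sparse, and the input weights are fixed. The ReLU therefore acts as an input-controlled gate. Unconstrained training from a dense Gaussian initialization is not covered, and neither are LSTMs.
2. The proof uses the geometric length distribution.
3. Exactness at all lengths requires $\Omega_1$ and rounding. Without them we prove exponential extrapolation.
4. The polynomials have large degree, which we have not tried to reduce.

# Appendix

Appendix A collects basic estimates. Appendix B proves Theorem 4.1, Appendix C proves Theorem 4.2, and Appendix D proves the propositions of Section 5.

## A Further Preliminaries

We have $\kappa\ge\max\{32,\ s/\gamma,\ 1/(1-\gamma),\ 1/\omega\}$, and $p(w)\ge1/\kappa$ whenever $|w|\le k+2$. The length $\ell$ of a training string satisfies $\mathbb E(\ell+1)^2=(1+\gamma)/(1-\gamma)^2$. Memorylessness takes the form
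$$p(uxv)=a\,p(u)p(v),\qquad a=\frac{\gamma}{s(1-\gamma)}\ge\frac1\kappa.$$
Integrating $\nabla G_w$ from $e_{f(w)}$ to $Bh_w$ gives
$$\mathrm{err}(w)/\kappa\le G_w(Bh_w)\le\mathrm{err}(w).\tag{1}$$
Both penalties are convex. On probability vectors they take values in $[0,1]$, and their gradients have entries in $[0,2]$. Hence $\mathcal L/\kappa\le J\le\mathcal L+\mu\le2$.

### A.1 Smoothness

On $\mathcal K$, the objective on one example equals the smooth function obtained by substituting $h_w=W_we_0$. Since $\sigma'(0)=1$, backpropagation returns the gradient $g$ of this function.

**Lemma A.1.** *On $\mathcal K$ we have $\mathbb Eg=\nabla J$, $\|g^B\|\le1$ and $\mathbb E\|g\|^2\le18\kappa^2m$. For $\theta,\theta'\in\mathcal K$,*
$$|J(\theta')-J(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle|\le6\kappa^2m\,\|\theta'-\theta\|^2.$$

*Proof.* Differentiate at a point of $\mathcal K$ in a direction $\Delta$, and put $r=\sqrt m\|\Delta\|$. Each direction matrix $\Delta_x$ has $\ell_1\to\ell_1$ norm at most $r$, and the entries of $\Delta$ are at most $r$ in absolute value. For $|w|=\ell$, the product rule gives $\|h_w'\|_1\le\ell r$ and $\|h_w''\|_1\le\ell^2r^2$. The output $o=Bh_w$ then satisfies $\|o'\|_\infty\le(\ell+1)r$ and $\|o''\|_\infty\le(\ell+1)^2r^2$.

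The first two derivatives of the objective are thus at most $3(\ell+1)r$ and $6(\ell+1)^2r^2$ in absolute value. Since $\mathbb E(\ell+1)^2\le2\kappa^2$, we may differentiate under the expectation, and the bounds follow. Finally, $g^B=\nabla G\,h_w^\top$ has norm at most 1. ∎

### A.2 The walker

Fix $\theta\in\mathcal K$. Define a Markov chain $X_t$ on pairs (state, neuron). From $(q,i)$, draw a uniform letter $x$ and move to $(qx,j)$ with probability $(W_x)_{ji}$. Unless stated otherwise, $X_0=(q_0,0)$. Its discounted occupancy is
$$\pi(q,i)=(1-\gamma)\sum_t\gamma^t\Pr[X_t=(q,i)]=\sum_{u:\,q_u=q}p(u)h_u(i).$$
Put $\pi(i)=\sum_q\pi(q,i)$. The future error of a pair is
$$R(q,i)=\sum_vp(v)\big(1-(BW_ve_i)_{f(qv)}\big)\in[0,1].$$
Write $R(q,z)=\sum_iz_iR(q,i)$. Then
$$\mathcal L=R(q_0,0)=\sum_{q,i}\pi(q,i)\,(1-B_{f(q),i}).$$

**Lemma A.2.**

1. *If $q\ne q'$, then $R(q,i)+R(q',i)\ge1/\kappa$.*
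2. *For the chain started at $(q,i)$, we have $(1-\gamma)\sum_t\gamma^t\,\mathbb ER(X_t)\le\sqrt{2R(q,i)}$.*
3. *For all $q$ and $x$, we have $\min_{j\in N_x}R(qx,j)\le\kappa\mathcal L$.*

*Proof.* (1) Take $v$ of length at most $k$ that separates $q$ from $q'$. The two errors on $v$ sum to at least 1, and $p(v)\ge1/\kappa$.

(2) Let $d_t\in[0,1]$ be the expectation of $1-B_{f(q'),j}$ at $(q',j)=X_t$. With $\ell$ the geometric length, $R(q,i)=\mathbb Ed_\ell$. By the Markov property, the left side equals
$$(1-\gamma)^2\sum_t(t+1)\gamma^td_t=(1-\gamma)\,\mathbb E[(\ell+1)d_\ell].$$
By Cauchy–Schwarz this is at most $\sqrt{(1+\gamma)\,\mathbb Ed_\ell}$.

(3) Take $u$ with $|u|\le k$ and $q_u=q$. The strings beginning with $ux$ contribute $(\gamma/s)^{|u|+1}R(qx,h_{ux})\ge R(qx,h_{ux})/\kappa$ to $\mathcal L$. The probability vector $h_{ux}$ is supported on $N_x$. ∎

### A.3 The gradient

Let $U(z)=\sum_vp(v)\Omega(W_vz)$ be the future penalty. It is convex. On probability vectors it lies in $[0,1]$, and $\nabla U$ has entries in $[0,2]$.

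**Lemma A.3.** *There are vectors $\tilde R_w\in\mathbb R^m$ such that, for every $\theta'=(W',B)\in\mathcal K$,*
$$\langle\nabla J(\theta),\theta-\theta'\rangle=a\sum_{u,x}p(u)\,\big\langle\tilde R_{ux}+\mu\nabla U(h_{ux}),\ (W_x-W'_x)h_u\big\rangle.\tag{2}$$
*For all strings $w$, neurons $j,j'$ and states $q$, they satisfy*
$$R(q_w,j)/\kappa\le\tilde R_w(j)\le R(q_w,j),\tag{3}$$
$$|\tilde R_w(j)-\tilde R_w(j')|\le R(q,j)+R(q,j').\tag{4}$$

*Proof.* Put $c_w(y)=\partial_yG_w(Bh_w)-\partial_{f(w)}G_w(Bh_w)$. This is zero at $y=f(w)$ and lies in $[1/\kappa,1]$ otherwise. Define
$$\tilde R_w(j)=\sum_vp(v)\langle c_{wv},BW_ve_j\rangle.$$
Then (3) is immediate.

For (4), the laws $BW_ve_j$ and $BW_ve_{j'}$ are at total variation distance $1-(BW_ve_j)_{f(qv)}$ and $1-(BW_ve_{j'})_{f(qv)}$ from $e_{f(qv)}$. Apply the triangle inequality, use $0\le c_{wv}\le1$, and average over $v$.

For (2), the derivative of $h_w$ in the direction $W-W'$ is $\sum_{w=uxv}W_v(W_x-W'_x)h_u$. Each summand has coordinate sum zero, and so does its image under $B$. We may therefore replace $\nabla G_w$ by $c_w$. Now use $p(uxv)=a\,p(u)p(v)$ and sum over $v$. ∎

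## B Stationary points: proofs

Throughout this appendix we assume the hypotheses of Theorem 4.1.

Call a pair $(q,i)$ *right* if $R(q,i)<1/(2\kappa)$, and *wrong* otherwise. By Lemma A.2(1), a neuron $i$ is right for at most one state. We call that state $q(i)$ when it exists. Let $b$ be the total $\pi$-mass of the wrong pairs.

### B.1 No confusion

**Lemma B.1.** *We have $b\le8\kappa^{10}\varepsilon$ and $\mathcal L\le\kappa^{12}\varepsilon$.*

*Proof.* Neurons with $\pi(i)=0$ are never visited, and we ignore them. Let $\iota_i$ be the fraction of $\pi(i)$ carried by wrong pairs. Call $i$ *mixed* if $\iota_i>1/(4\kappa)$, and *pure* otherwise. Mixed neurons have total occupancy at most $4\kappa b$. Every pure neuron has a right state.

Put $\rho=\kappa^{-9}$. For a pure neuron $i$, define its *leak* on the letter $x$ by
$$\lambda(i,x)=\sum_{j\in N_x:\ R(q(i)x,\,j)>\rho}W_{ji}.$$

*Step 1: leaks are small.* For each pure $i$ and each $x$, let $j^*$ minimize $R(q(i)x,\cdot)$ over $N_x$. Form $W'$ by moving all the weight counted in $\lambda(i,x)$ to $j^*$.

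Consider one moved entry $W_{ji}$. Put $R=R(q(i)x,j)>\rho$ and $R^*=R(q(i)x,j^*)$. Lemma A.2(3) gives $R^*\le\kappa^{-12}$. The contribution of this entry to (2) is at least
$$aW_{ji}\sum_up(u)h_u(i)\big[\tilde R_{ux}(j)-\tilde R_{ux}(j^*)-2\mu\big].$$
Prefixes with $q_u=q(i)$ carry mass $(1-\iota_i)\pi(i)$, and for them we use (3). For the other prefixes we use (4) with the state $q(i)x$. The contribution is then at least $aW_{ji}\pi(i)$ times
$$(1-\iota_i)\Big(\frac R\kappa-R^*\Big)-\iota_i(R+R^*)-2\mu\ \ge\ \frac{\rho}{2\kappa}-3\kappa^{-12}\ \ge\ \frac{\kappa^{-10}}4.$$
The contributions sum to at most $\varepsilon$. Hence
$$a\sum_{i\text{ pure}}\sum_x\pi(i)\lambda(i,x)\le4\kappa^{10}\varepsilon.\tag{5}$$

*Step 2: confusion cannot sustain itself.* For the chain started at $(q,i)$, put
$$F(q,i)=(1-\gamma)\sum_t\gamma^t\Pr[X_t\text{ is wrong}]\le1.$$
Markov's inequality and Lemma A.2(2) give $F(q,i)\le2\kappa\sqrt{2R(q,i)}$.

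Now start at $(q_0,0)$. Let $\tau$ be the first time at which $R(X_t)>\rho$ or the current neuron is mixed. All pairs before time $\tau$ are right. The strong Markov property gives
$$b=\mathbb E\big[\gamma^\tau F(X_\tau);\ \tau<\infty\big].$$
We split this expectation in two.

If $R(X_\tau)\le\rho$, the neuron at time $\tau$ is mixed. This case contributes at most
$$2\kappa\sqrt{2\rho}\,\sum_t\gamma^t\Pr[\text{the neuron at time }t\text{ is mixed}]\le2\kappa\sqrt{2\rho}\cdot\frac{4\kappa b}{1-\gamma}\le8\sqrt2\,\kappa^{-3/2}b\le\frac b2.$$

If $R(X_\tau)>\rho$, then $\tau\ge1$, because $R(X_0)=\mathcal L\le\rho$. So $X_{\tau-1}=(q(i),i)$ for a pure neuron $i$, and the last step followed a leak. This case contributes at most
$$\sum_{t\ge0}\gamma^{t+1}\sum_{i\text{ pure}}\Pr[X_t=(q(i),i)]\ \frac1s\sum_x\lambda(i,x)\ \le\ a\sum_{i\text{ pure}}\sum_x\pi(i)\lambda(i,x).$$
By (5), $b\le b/2+4\kappa^{10}\varepsilon$. This proves the first claim.

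*Step 3: the readout.* Obtain $B'$ from $B$ by setting column $i$ to $e_{f(q(i))}$ whenever $q(i)$ exists. Then $\mathcal L(W,B')\le b$. The objective is convex in $B$, and the penalty does not depend on $B$. By (1),
$$\mathcal L(\theta)/\kappa-b\le J(W,B)-J(W,B')\le\varepsilon.$$
Thus $\mathcal L\le9\kappa^{11}\varepsilon\le\kappa^{12}\varepsilon$. ∎

### B.2 Merging

Let $\Delta_x$ be the set of probability vectors supported on $N_x$. Define the convex function
$$V_q(z)=R(q,z)+\mu U(z).$$
Let $z^*_{q,x}$ minimize $V_q$ on $\Delta_x$, with value $V^*_{q,x}$. Put $\varepsilon_1=\kappa^{14}\sqrt\varepsilon$.

**Lemma B.2.** *If $|u|\le k+2$, then $\mathrm{err}(u)\le\varepsilon_1$, and $V_{q_{ux}}(h_{ux})-V^*_{q_{ux},x}\le\varepsilon_1$ for every $x$.*

*Proof.* Both claims are trivial when $\varepsilon>1$, so assume $\varepsilon\le1$. The first follows from $\mathrm{err}(u)\le\kappa\mathcal L$ and Lemma B.1.

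For the second, set $W'_xe_i=z^*_{q(i)x,\,x}$ whenever $q(i)$ exists, and leave the other columns unchanged. Let $b_u$ be the mass that $h_u$ puts on neurons $i$ for which $(q_u,i)$ is wrong. Then $\sum_up(u)b_u=b$.

Fix any $u$ and $x$, and abbreviate $q=q_{ux}$, $h=h_{ux}$ and $z=z^*_{q,x}$. We have $W'_xh_u=(1-b_u)z+b_uz'$ for some probability vector $z'$. By (3),
$$\langle\tilde R_{ux},\,h-W'_xh_u\rangle\ge-R(q,z)-b_u.$$
By convexity of $U$ and the bound on its gradient,
$$\langle\nabla U(h),\,h-W'_xh_u\rangle\ge U(h)-U(z)-2b_u.$$
So the inner product in (2) is at least $V_q(h)-V^*_{q,x}-R(q,h)-2b_u$.

Lemma A.2(2), applied at $(q_0,0)$, gives
$$\sum_{u,x}p(u)R(q_{ux},h_{ux})\le\frac s\gamma\sum_wp(w)R(q_w,h_w)\le\kappa\sqrt{2\mathcal L}.$$
Since (2) is at most $\varepsilon$, Lemma B.1 yields
$$\sum_{u,x}p(u)\big[V_{q_{ux}}(h_{ux})-V^*_{q_{ux},x}\big]\le\frac\varepsilon a+2sb+\kappa\sqrt{2\mathcal L}\le\kappa^{13}\sqrt\varepsilon.$$
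Every term on the left is nonnegative, and $p(u)\ge1/\kappa$ for $|u|\le k+2$. ∎

**Lemma B.3.** *There are vectors $z_{q,x}\in\Delta_x$ such that $\|h_{ux}-z_{q_{ux},x}\|_1\le\nu$ for all $x$ and all $|u|\le k+1$. If $\Omega=\Omega_1$, they can be taken to be basis vectors.*

*Proof.* Note that $4\sqrt{m\kappa\varepsilon_1/\mu}\le\nu$. Write $w=ux$ and $q=q_w$.

*Case $\Omega_2$.* Take $z_{q,x}=z^*_{q,x}$. Here $U$ is a quadratic form, and its term $v=\varnothing$ shows that $U(\xi)\ge\|\xi\|^2/\kappa$ for all $\xi$. Expand $V_q$ around its minimizer on $\Delta_x$. The linear term is nonnegative, so
$$\varepsilon_1\ge V_q(h_w)-V^*_{q,x}\ge\mu\,U(h_w-z_{q,x})\ge\frac{\mu}{m\kappa}\|h_w-z_{q,x}\|_1^2.$$

*Case $\Omega_1$.* Now $V_q$ is linear. Splitting off the first letter of the suffix gives
$$V_q(e_i)=(1-\gamma)\frac{\mu i}m+\bar V_q+D(q,i),$$
where $\bar V_q=\frac\gamma s\sum_{x'}V^*_{qx',x'}$ and
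$$D(q,i)=(1-\gamma)(1-B_{f(q),i})+\frac\gamma s\sum_{x'}\big[V_{qx'}(W_{x'}e_i)-V^*_{qx',x'}\big]\ge0.$$
Define the real number $t_{q,x}$ by $V^*_{q,x}=(1-\gamma)\mu\, t_{q,x}/m+\bar V_q$. For $i\in N_x$, subtracting gives
$$(1-\gamma)\frac\mu m\,|i-t_{q,x}|\le\big[V_q(e_i)-V^*_{q,x}\big]+D(q,i).$$

Average this over $i\sim h_w$. By linearity, the first term becomes $V_q(h_w)-V^*_{q,x}$. The second becomes
$$(1-\gamma)\,\mathrm{err}(w)+\frac\gamma s\sum_{x'}\big[V_{qx'}(h_{wx'})-V^*_{qx',x'}\big].$$
Since $|w|\le k+2$, Lemma B.2 bounds each by $\varepsilon_1$.

Let $j(q,x)$ be an element of $N_x$ nearest to $t_{q,x}$, and put $z_{q,x}=e_{j(q,x)}$. Every other $i\in N_x$ has $|i-t_{q,x}|\ge1/2$. Hence $h_w$ has mass at most $4m\kappa\varepsilon_1/\mu$ outside $j(q,x)$, and
$$\|h_w-z_{q,x}\|_1\le\min\{2,\ 8m\kappa\varepsilon_1/\mu\}\le4\sqrt{m\kappa\varepsilon_1/\mu}.\qquad∎$$

### B.3 Proof of Theorem 4.1

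Part (i) is contained in Lemma B.1.

Call $(q,x)$ *realized* if an $x$-transition enters $q$. A realized pair has a short representative: a string $u_0x$ with $|u_0|\le k$ and $q_{u_0x}=q$. Apply Lemma B.3 to $u_0x$ and to $u_0xx'$. Since $W_{x'}$ is stochastic,
$$\|W_{x'}z_{q,x}-z_{qx',x'}\|_1\le2\nu\qquad\text{for every letter }x'.\tag{6}$$
Lemma B.3 also gives $\|W_xe_0-z_{q_0x,x}\|_1\le\nu$. Induction on $|u|$ using (6) now yields
$$\|h_{ux}-z_{q_{ux},x}\|_1\le(2|u|+1)\nu\qquad\text{for all }u,x.$$

Strings of length at most $k+2$ have error at most $\min\{1,\varepsilon_1\}\le\sqrt{\varepsilon_1}\le\nu$. Given any $w=ux$, let $w_0$ be the short representative of $(q_w,x)$. Then $f(w)=f(w_0)$ and $\|h_w-h_{w_0}\|_1\le2|w|\nu$. Therefore
$$\mathrm{err}(w)\le\mathrm{err}(w_0)+\tfrac12\|h_w-h_{w_0}\|_1\le(|w|+1)\nu.$$
This proves (ii).

For (iii), let $(q,x)$ be realized and put $j=j(q,x)$. Since $2\nu<1/2$, (6) shows that $W_{x'}e_j$ rounds to $e_{j(qx',x')}$. Likewise $W_xe_0$ rounds to $e_{j(q_0x,x)}$. The short representative gives $1-B_{f(q),j}\le\nu+\nu/2<1/2$, so $Be_j$ rounds to $e_{f(q)}$. Similarly $Be_0$ rounds to $e_{f(q_0)}$.

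By induction, the rounded ReLU network has hidden state $e_{j(q_{ux},x)}$ on every string $ux$, and it outputs $e_{f(w)}$ on every $w$.

It remains to check that distinct realized pairs use distinct neurons. Different letters use different groups. Two different states sharing a neuron would have the same labels on all suffixes, which contradicts minimality. ∎

## C Optimization: proofs

We use the parameters of Theorem 3.2. For $C$ large enough,
$$M\ge4\mu^{-2\alpha},\qquad m\ge\max\{18\kappa^2,\ 2\mu^{-2}\},\qquad \eta\le\mu.$$
Put $\beta=m^2$. By Lemma A.1, $\mathbb E\|g_t\|^2\le\beta$, the function $J$ is $m$-Lipschitz on $\mathcal K$, and its first-order Taylor remainder is at most $\frac\beta2\|\theta'-\theta\|^2$ in absolute value.

### C.1 Memorization

Let $B^*$ be a stochastic matrix minimizing $\mathcal L(W^{(0)},\cdot)$.

**Lemma C.1.** $\mathbb E\,J(W^{(0)},B^*)\le3\mu$.

*Proof.* At initialization, each $h_w$ is a basis vector $e_{i(w)}$. Put $K=\lfloor\log(1/\mu)/\log(1/\gamma)\rfloor$. There are $S\le2s^K\le2\mu^{1-\alpha}$ strings of length at most $K$. Longer strings have total probability $\gamma^{K+1}\le\mu$.

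Reveal $i(w)$ for the short strings in order of length. As long as the revealed neurons are distinct, the next string $ux$ uses a column $W^{(0)}_xe_{i(u)}$ that has not been examined. So $i(ux)$ is uniform on $N_x$. A collision therefore occurs with probability at most $S^2/M\le\mu$.

If there is no collision, some readout is exact on all short strings. Thus $\mathbb E\,\mathcal L(W^{(0)},B^*)\le2\mu$. Now use $J\le\mathcal L+\mu$. ∎

**Lemma C.2.** *Let $T_1=\lceil m/(\eta\mu)\rceil$. Some $t_1<T_1$ has $\mathbb E\,J(\theta_{t_1})\le6\mu$.*

*Proof.* Projection is nonexpansive and $\|g_t^B\|\le1$, so
$$\|B^{(t+1)}-B^*\|^2\le\|B^{(t)}-B^*\|^2-2\eta\langle g_t^B,B^{(t)}-B^*\rangle+\eta^2.$$
The matrix $B^*$ depends only on the initialization, and $\|B^{(0)}-B^*\|^2\le2m$. Take expectations, use convexity in $B$, and sum over $t$:
$$\frac1{T_1}\sum_{t<T_1}\mathbb E\big[J(\theta_t)-J(W^{(t)},B^*)\big]\le\frac m{\eta T_1}+\frac\eta2\le2\mu.$$

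For $t<T_1$ we have $\mathbb E\|W^{(t)}-W^{(0)}\|\le T_1\eta m^{-3}\le2/(\mu m^2)$. By the Lipschitz bound and Lemma C.1,
$$\mathbb E\,J(W^{(t)},B^*)\le3\mu+\frac{2}{\mu m}\le4\mu.$$
Adding the two estimates proves the lemma. ∎

### C.2 Proof of Theorem 4.2

Put $\|(W,B)\|_*^2=m^4\|W\|^2+\|B\|^2$. Since $\mathcal K$ is a product, the algorithm is projected SGD in this norm. Following [23], define
$$\Phi(\theta)=\min_{\theta'\in\mathcal K}\big\{J(\theta')+\beta\|\theta'-\theta\|_*^2\big\},\qquad \Xi=J-\Phi.$$
Then $0\le\Phi\le J\le2$ on $\mathcal K$.

*Descent.* Let $\hat\theta$ attain the minimum at $\theta_t$. By nonexpansiveness,
$$\Phi(\theta_{t+1})\le J(\hat\theta)+\beta\|\hat\theta-\theta_{t+1}\|_*^2\le\Phi(\theta_t)+2\eta\beta\langle g_t,\hat\theta-\theta_t\rangle+\eta^2\beta\|g_t\|^2.$$
The Taylor bound gives
$$\langle\nabla J(\theta_t),\hat\theta-\theta_t\rangle\le J(\hat\theta)-J(\theta_t)+\tfrac\beta2\|\hat\theta-\theta_t\|^2\le-\Xi(\theta_t).$$
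Since $\eta\beta=T^{-2/3}$, we obtain
$$\mathbb E\,\Phi(\theta_{t+1})\le\mathbb E\,\Phi(\theta_t)-2T^{-2/3}\,\mathbb E\,\Xi(\theta_t)+T^{-4/3}.\tag{7}$$
Summing (7) shows that $\mathbb E\,\Xi(\theta_t)\le2T^{-1/3}$ for uniform $t$.

*The error stays small.* By (7) and Lemma C.2, $\mathbb E\,\Phi(\theta_t)\le6\mu+T^{-1/3}$ for each $t$ with $T_1\le t<T$. Also $T_1/T\le m^4T^{-1/3}$. For uniform $t$ and $C$ large enough, it follows that
$$\mathbb E\,J(\theta_t)=\mathbb E\,\Phi(\theta_t)+\mathbb E\,\Xi(\theta_t)\le6\mu+(3+2m^4)T^{-1/3}\le7\mu.$$
Since $\mathcal L\le\kappa J$, Markov's inequality gives
$$\Pr[\mathcal L(\theta_t)>\kappa^{-13}]\le7\mu\kappa^{14}=7\delta/\kappa\le\delta/4.$$

*The gap is small.* Put $\zeta^2=8T^{-1/3}/\delta\le1$. With probability at least $1-\delta/4$ we have $\Xi(\theta_t)\le\zeta^2$. The squared diameter of $\mathcal K$ in $\|\cdot\|_*$ is at most $2(s+1)m^5\le2m^6$.

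Let $\theta'$ attain the gap at $\theta_t$, and use $\theta_t+\zeta(\theta'-\theta_t)$ as a candidate in the definition of $\Phi$. With the Taylor bound, this gives
$$\Phi(\theta_t)\le J(\theta_t)-\zeta\,\mathrm{gap}(\theta_t)+3m^8\zeta^2.$$
Hence $\mathrm{gap}(\theta_t)\le(1+3m^8)\zeta\le m^9T^{-1/6}$. A union bound completes the proof. ∎

## D On Concept Classes: proofs

**Proof of Proposition 5.1.** The transition graph is a random $s$-out digraph. By [24, Theorem 1.1], its largest finite distance divided by $\log_sn$ converges in probability to a constant depending only on $s$. This bounds the lengths of access strings.

For separating strings we use an argument from [25]. Fix the transitions. For each quadruple $(q,q',r,r')$, fix a shortest string taking $(q,q')$ to $(r,r')$, if there is one. There are at most $n^4$ such choices, and they do not depend on the labels. If $q$ and $q'$ can be separated, one of these strings is a shortest separator for them.

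Let $v$ be such a shortest separator, of length $\ell$. For $0\le t<\ell$, join by an edge the two states reached from $q$ and $q'$ after $t$ letters of $v$. The endpoints of this edge have a shortest separator of length exactly $\ell-t\ge1$. In particular, they are distinct and have equal labels.

These $\ell$ edges form a forest. Otherwise, take in a cycle the edge with the smallest separating length $d$. The endpoints of each other edge of the cycle agree on all strings of length at most $d$. By transitivity so do the endpoints of the chosen edge, which is a contradiction.

A fixed forest with $\ell$ edges has equal labels across every edge with probability $2^{-\ell}$. So a shortest separator of length at least $5\log_2n$ exists with probability at most $n^4\cdot n^{-5}$. Passing to the minimal automaton lengthens neither access strings nor separators. ∎

**Proof of Proposition 5.2.** (a) Each language $\{w\}$ with $|w|=k$ has radius at most $k$. Choose $w$ uniformly, and condition on the $T$ sampled strings and on the learner's randomness. For every $w$ outside the sample all labels are zero, so the learner's output is the same. It is therefore correct for at most $T+1$ of the $s^k$ choices.

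(b) Let $\Sigma=\{0,\dots,s-1\}$. For $S\subseteq\{1,\dots,s-1\}$, let $f_S(w)$ be $-1$ raised to the number of letters of $w$ that lie in $S$. Each $f_S$ has radius 1.

Take the uniform distribution on the $2^{s-1}$ strings of length $s-1$ whose $j$-th letter is $0$ or $j$. Under it the $f_S$ form an orthonormal basis. Their squared projections onto a space of dimension at most $d$ sum to at most $d$, which gives the bound. This is the standard dimension argument; see [26]. ∎
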